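# Zero-Variance Baselines for Every Sampling Scheme at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo methods solve extensive-form games (EFGs) by updating a sampled part of the game on each iteration, and they pay for this with variance. Davis, Schmid and Bowling showed that a predictive baseline gives zero-variance values when whole public states are sampled. In this paper, we remove the restriction on sampling and determine what zero variance costs. We introduce a truncated baseline that works under any sampling scheme in any two-player zero-sum game with perfect recall. It returns exact counterfactual values and also exact cumulative regrets. Under outcome sampling, with $N$ terminal histories and at most $m$ player actions available along a trajectory, an iteration takes $O(m\sqrt N)$ time. We prove unconditional lower bounds for exact arithmetic algorithms, which show that this is optimal in the worst case. For every game tree and every fixed sampling distribution, a variant is optimal to within a factor $O(\log N)$. We also give a tight trade-off between time and memory, and show that exact history values have the larger worst-case exponent $2/3$.

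## 1 Introduction

Sequential interactions with hidden information are commonly represented as *extensive-form games (EFGs)*. A standard way to solve them is *Counterfactual Regret Minimization (CFR)* [1], which evaluates the whole game tree on every iteration. *Monte Carlo CFR (MCCFR)* [2] evaluates only a sample of the tree. Its iterations are cheap, but its values are noisy.

Baselines reduce this noise. Schmid et al. [3] observed that an oracle baseline, equal to the true expected utility, removes it from sampled values. Davis, Schmid and Bowling [4] showed how to maintain this oracle. Their zero-variance theorem [4, Theorem 3] concerns *Public Outcome Sampling (POS)* in timeable games. It states that once every terminal below a history has been sampled, their *predictive baseline* is exact at that history and the sampled value has zero variance. One initial tree walk is enough to meet the condition.

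The theorem has three limitations. First, POS evaluates every history consistent with the sampled public observations, so it walks the full tree when nothing is public. Second, accumulated regrets are still noisy, because an information set receives nothing on iterations where it is not sampled. Third, the baseline needs memory proportional to the tree. Davis et al. leave the last two issues to future work.

In this work, we address all three. We introduce a *truncated baseline* that needs neither public states nor timeability. Under any sampling scheme, it gives each sampled information set its exact counterfactual values and its exact regret over *all* past iterations. Under outcome sampling, an iteration takes $O(m\sqrt N)$ time, or $O(mN/\sqrt M)$ time with $O(M)$ memory beyond a constant amount per regret. A variant computes the oracle baseline itself along the sampled trajectory, which extends the conclusion of [4] to outcome sampling.

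We then show that these costs are essentially necessary for exact arithmetic algorithms. The worst-case bounds are tight. Moreover, one combinatorial quantity determines the cost of zero variance on each individual game tree. It does so to within $O(\log N)$ for every fixed sampling distribution, and to within a further factor of the depth for every sufficiently long sequence of samples.

## 2 Background

We consider finite two-player zero-sum EFGs with perfect recall. The set of terminal histories is $Z$, with $N=|Z|$, and $u(z)$ is the payoff to player 1. We assume without loss of generality that chance probabilities are positive and that every nonterminal history has at least two actions. For an information set $I$, the available actions are $A(I)$ and the terminals that pass through $I$ are $Z(I)$.

Let $d\ge1$ be the largest number of player decisions on a trajectory, and let $m$ be the largest total number of actions available at the player decisions of a trajectory. Define $\bar m$ in the same way as $m$, but including chance nodes. An ordinary outcome-sampling iteration takes $O(\bar m)$ time.

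We use the sequence form [5]. A *sequence* of player $i$ is the empty sequence $\varnothing_i$ or a pair $s=(I,a)$ at which $i$ acts. Its parent $p(s)=p(I)$ is the last sequence of $i$ before $I$. This makes each player's sequences a tree, with ancestor order $\preceq$. The set of all sequences is $\Sigma$, and $s_i(h)$ is the last sequence of player $i$ on the way to history $h$.

A strategy profile $\sigma$ gives each nonempty sequence an action probability $\sigma(s)$. For $s\preceq s'$, let $x(s\to s')$ be the product of these probabilities after $s$, up to and including $s'$. Let $x(s)=x(\varnothing_i\to s)$. Finally, let $w(z)$ be $u(z)$ times the product of the chance probabilities on the way to $z$. The expected payoff is then $u(\sigma)=\sum_z w(z)x(s_1(z))x(s_2(z))$.

### 2.1 Solving EFGs with sampled updates

The *counterfactual value* of a sequence $s$ of player $i$ is

$$v^\sigma(s)=\pm\sum_{z:\,s_i(z)\succeq s} w(z)\,x(s\to s_i(z))\,x(s_{-i}(z)),$$

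with the plus sign for player 1. The instantaneous and cumulative regrets are

$$r^\sigma(I,a)=v^\sigma(I,a)-\sum_{a'}\sigma(I,a')v^\sigma(I,a'),\qquad R^t(I,a)=\sum_{k=1}^t r^{\sigma^k}(I,a).$$

For any sequence of profiles, the exploitability of the average profile satisfies [1]

$$\operatorname{exploit}(\bar\sigma^T)\le \frac1{2T}\sum_I\max_a\,[R^T(I,a)]_+ .\tag{1}$$

Call a set of information sets *closed* if, with each member, it contains all earlier information sets of the same player. On iteration $t$, a sampling scheme selects a nonempty closed set $Q^t$, the *sample*. The next profile $\sigma^{t+1}$ may differ from $\sigma^t$ only on $Q^t$. This covers outcome, external, chance and public outcome sampling, with simultaneous or alternating updates. Samples may depend on the past. Under *outcome sampling*, all members of $Q^t$ lie on one trajectory.

The game is given as read-only data: the two sequence trees and, for each sequence $s$ of player $i$, the records $(s_1(z),s_2(z),w(z))$ with $s_i(z)=s$. One tree walk produces this description. Running times count exact arithmetic operations and dictionary operations, which hashing supports in constant expected amortized time. They exclude drawing the sample and running the local update rule.

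## 3 Truncation framework for EFGs

The predictive baseline stores values at histories. Changing the strategy at one information set can invalidate a constant fraction of these values, for example when a player moves before seeing a large deal. We instead store values for groups of terminals that the sampled information sets cannot tell apart.

For a closed set $U$, let $\Sigma(U)$ consist of its sequences and the two empty sequences. Let $[s]_U$ be the last element of $\Sigma(U)$ at or above $s$. The *trace* of a terminal $z$ on $U$ is

$$\operatorname{tr}_U(z)=\big([s_1(z)]_U,\,[s_2(z)]_U\big).$$

We write $\tau(U)$ for the number of distinct traces. The *truncated baseline* assigns to each trace $e=(e_1,e_2)$ the value

$$b_U(e)=\sum_{z:\,\operatorname{tr}_U(z)=e}w(z)\,x(e_1\to s_1(z))\,x(e_2\to s_2(z)).\tag{2}$$

These values do not depend on the strategy inside $U$, and they satisfy

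$$u(\sigma)=\sum_e b_U(e)\,x(e_1)\,x(e_2).\tag{3}$$

We keep such a table for each of a chain of closed sets $U_0\subseteq U_1\subseteq\dots\subseteq U_L$, where $U_L$ contains all information sets. An iteration first inserts $Q^t$ into every level, repairing each table from the next finer one. It then reads values from level 0 and changes the strategy. Since $Q^t\subseteq U_0$, this change invalidates no table. Finally, a *retention rule* decides what each level keeps.

To obtain cumulative regrets, we extend each table entry to a $2\times2$ matrix that also accounts for the opponent's past strategies. Appendix A gives the full algorithm. All proofs are in the appendices.

**Theorem 1.** *For every sequence of samples, every update rule and every iteration $t\ge1$, the truncated baseline returns the exact values of*

$$v^{\sigma^t}(I,a),\qquad v^{\sigma^{t+1}}(I,a),\qquad R^t(I,a)\qquad\text{for all } I\in Q^t,\ a\in A(I).$$

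Davis et al. distinguish three sources of variance: the sampled continuation, the sampled history within an information set, and the sampled information sets. Their theorem removes the first two. Theorem 1 removes all three from the regrets. The strategies are still random, because sampling decides when each one is refreshed, but every refresh uses the true regret of the play so far.

Convergence now follows without importance weights, by the lazy-update argument of Zhou et al. [6]. Let $\Delta$ be the range of the payoffs. Cut $\{1,\dots,T\}$ after each iteration that samples $I$, and let $\ell_1(I),\ell_2(I),\dots$ be the lengths of the pieces.

**Corollary 1.** *If sampled information sets apply regret matching to $R^t$, then on every run*

$$\operatorname{exploit}(\bar\sigma^T)\le\frac{\Delta}{2T}\sum_I\sqrt{|A(I)|\sum\nolimits_k\ell_k(I)^2}.$$

*If each $I$ is always sampled with conditional probability at least $q(I)>0$, the expected exploitability is at most $\Delta\sum_I\sqrt{|A(I)|/(2q(I)T)}$.*

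## 4 Retention rules for EFGs

The retention rule affects only the cost of the algorithm. We give three rules, each with $L=J+1$ for a parameter $J$.

**Size rule.** Level $j\le J$ retains the information sets with $|Z(I)|>N/2^j$. For a memory budget $M$, we take $J=\lfloor\log_2(\sqrt M/m)\rfloor$.

**Theorem 2.** *Let $1\le M\le N$. Under any outcome sampling scheme, the size rule uses $O(N)$ setup time, $O(M+|\Sigma|)$ writable memory, and $O(mN/\sqrt M)$ time per iteration. For $M=N$, an iteration takes $O(m\sqrt N)$ time.*

**Pilot rule.** Many games are easier than this worst case. Suppose that samples are independent draws from a fixed distribution. Take $J=\lceil\log_2N\rceil$ and draw $2^J$ pilot samples before training. Level $j$ retains the union of the first $2^j$ of them. The cost is governed by

$$\Lambda=\sup_{n\ge1}\ \frac1n\,\mathbb E\big[\tau(Q^1\cup\dots\cup Q^n)\big].$$

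For example, a perfect-information game has $\tau(U)\le|\Sigma(U)|$, so outcome sampling has $\Lambda=O(m)$ there.

**Recency rule.** Sampling distributions may also change during training. Take $J=\lceil\log_2N\rceil$. Level $j\le J$ starts empty, retains every sample, and is emptied whenever $2^j$ divides $t$. For an interval $W$ of iterations, write $Q^W=\bigcup_{t\in W}Q^t$. The cost is governed by

$$\Phi=\max_{\mathcal P}\sum_{W\in\mathcal P}\tau(Q^W),$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,T\}$ into intervals. Note that $\Phi\ge T$.

**Theorem 3.** *The pilot and recency rules use $O(N\log N)$ memory.*

*(a) For independent, identically distributed samples, the pilot rule takes $O(\Lambda\log N)$ expected time per iteration, after a setup that does not depend on $T$.*

*(b) For any sequence of $T$ samples, the recency rule takes $O(dN+d\,\Phi\log N)$ time in total, including setup.*

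## 5 The cost of zero variance

An unbiased estimate with zero variance equals its target. We therefore ask how fast any algorithm can output exact regrets.

**Model.** An *arithmetic algorithm* stores finitely many real numbers. Before training, its memory may be filled with arbitrary functions of the game at no cost. A *step* outputs a stored number, or combines two stored numbers by $+,-,\times$ or $\div$. Comparisons, copying, addressing, rational constants and random bits are free. Samples and new strategies are also supplied for free.

We call the inputs *generic* if the following conditions hold:

- The payoff vector is drawn from a density on $\mathbb R^Z$.
- The initial profile is fixed and has positive probabilities.
- Conditional on everything earlier, the new strategies on $Q^t$ have a joint density on their product of simplices.

Any payoffs and any update rule, including regret matching, become generic after an arbitrarily small random perturbation.

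An algorithm is *exact* if it outputs $r^{\sigma^t}(I,\cdot)$ for all $I\in Q^t$ on iteration $t$. When $Q^t$ involves both players, we also require $r^{\sigma^{t+1}}(I,\cdot)$ after the update, just as the predictive baseline evaluates both profiles. There is no such extra requirement under alternating updates.

### 5.1 Every game tree

**Theorem 4.** *Fix any game tree, with its information sets and chance probabilities, and any sampling scheme. On generic inputs, every exact arithmetic algorithm almost surely takes at least $\Phi/12$ steps in the first $T$ iterations. For independent, identically distributed samples, its long-run expected cost per iteration is at least $\Lambda/12$.*

The idea of the proof is that the regrets output during an interval $W$ reveal the polynomial (3) for $U=Q^W$, up to a constant. That polynomial has $\Omega(\tau(Q^W))$ algebraically independent coefficients, so the algorithm must read about that many stored numbers.

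By Theorems 3 and 4, the pilot rule is within $O(\log N)$ of the best exact algorithm for each game tree and each sampling distribution. Once $T\ge N$, the recency rule is within $O(d\log N)$ of the best exact algorithm on each sequence of samples. This holds even against an algorithm designed for that sequence.

### 5.2 Worst-case games

**Theorem 5.** *Consider uniform outcome sampling with simultaneous updates and generic inputs. The following bounds hold for the long-run expected cost per iteration of any arithmetic algorithm that outputs $r^{\sigma^t}$ on $Q^t$.*

*(a) For all $n,k\ge2$, there is a game with $m=2k$ and $N=n^2k^2$ in which the cost is $\Omega(m\sqrt N)$.*

*(b) For all $k\ge2$, $M\ge k^2$ and $\ell\ge1$, there is a game with $m=2k$, $N=\Theta(M\ell)$ and $|\Sigma|=O(\sqrt M)$ in which the cost is $\Omega(mN/\sqrt M)$ if the algorithm stores at most $M$ numbers besides the game description and the current strategy.*

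Theorem 2 is therefore tight up to constant factors for these ranges of the parameters.

## 6 History baselines in outcome sampling

Theorem 1 supplies everything that regret matching needs. The theorem of Davis et al., however, is stated for the expected payoff $u(h\mid\sigma)$ from a single history $h$. For a trajectory $z^t$ sampled with action probabilities $q^t$, their estimate has $\hat u_b(z^t)=u(z^t)$ and

$$\hat u_b(h)=\sum_a\sigma^t(h,a)\left(b^t(h,a)+\frac{\mathbf 1[ha\sqsubseteq z^t]}{q^t(h,a)}\big(\hat u_b(ha)-b^t(h,a)\big)\right).\tag{4}$$

Here $\sqsubseteq$ is the prefix order, and $\sigma^t(h,\cdot)$ is the chance distribution at chance nodes. We can obtain their conclusion under outcome sampling as well.

**Theorem 6.** *(a) Under any outcome sampling scheme, the oracle baseline $b^t(h,a)=u(ha\mid\sigma^t)$ can be computed for all $h\sqsubseteq z^t$ and all actions $a$ at $h$ in $O(\bar mN^{2/3})$ time per iteration, with $O(N)$ setup time and memory. With this baseline, $\hat u_b(h)=u(h\mid\sigma^t)$ at every sampled history, so the variance is zero.*

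*(b) There are arbitrarily large games with $m=4$ and $\bar m=O(\log N)$ in which, in the setting of Theorem 5, outputting $u(h\mid\sigma^t)$ at the sampled histories costs $\Omega(N^{2/3})$ per iteration.*

In the games of part (b), exact regrets cost only $O(\sqrt N)$. The oracle baseline can thus be polynomially more expensive than the regrets it is meant to estimate.

## 7 Related Work

The closest work is that of Davis et al. [4], which builds on Schmid et al. [3]. Lazy-CFR [6] also maintains history values, and it accumulates regrets between strategy changes. It follows its own update schedule and is charged for the histories it touches. Corollary 1 uses its analysis. The contribution here is to compute such regrets for arbitrary schedules at near-optimal cost.

The tabular version of ESCHER [7] assumes a free oracle for history values, and Theorem 6 prices that oracle. More recent work correlates chance samples [8], or bounds the error of biased partial feedback [9], rather than making sampled regrets exact.

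Our tools have precedents. The exponents $1/2$ and $2/3$ are those of range searching with $k$-d trees [10] in two and three dimensions. The recency rule resembles the logarithmic method of Bentley and Saxe [11], and the pilot rule is analyzed by backwards analysis [12]. Deferred accumulation of reach probabilities appears in lazy-weighted averaging for MCCFR [13].

Reif and Tate [14] and Frandsen et al. [15] study dynamic algebraic problems, and the latter prove an optimal lower bound for dynamic matrix-vector products. Theorem 5(a) is an analogue of that bound for sampled games. Transcendence degree is a classical tool against algorithms with free preprocessing [16, Chapter 5]. We apply it to each interval of iterations to obtain a bound for each game tree.

## 8 Conclusion and Future Work

We showed that zero variance does not require public sampling, and that it extends from values to cumulative regrets. Its cost is governed by the number of traces, and the truncated baseline attains this cost up to small factors.

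These results concern the cost of exact evaluation. We do not claim a faster rate for finding equilibria, and we report no experiments. The lower bounds need exact outputs and generic inputs, so structured payoffs or approximate answers may be cheaper. It remains open whether the factors $\log N$ and $d$ in Theorem 3 can be removed.

## References

[1] M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. NIPS, 2007.

[2] M. Lanctot, K. Waugh, M. Zinkevich and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. NIPS, 2009.

[3] M. Schmid, N. Burch, M. Lanctot, M. Moravčík, R. Kadlec and M. Bowling. Variance reduction in Monte Carlo counterfactual regret minimization (VR-MCCFR) for extensive form games using baselines. AAAI, 2019.

[4] T. Davis, M. Schmid and M. Bowling. Low-variance and zero-variance baselines for extensive-form games. arXiv:1907.09633, 2019.

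[5] B. von Stengel. Efficient computation of behavior strategies. Games and Economic Behavior, 1996.

[6] Y. Zhou, T. Ren, J. Li, D. Yan and J. Zhu. Lazy-CFR: fast and near optimal regret minimization for extensive games with imperfect information. arXiv:1810.04433, 2018.

[7] S. McAleer, G. Farina, M. Lanctot and T. Sandholm. ESCHER: Eschewing importance sampling in games by computing a history value function to estimate regret. arXiv:2206.04122, 2022.

[8] B. Li, Y. Chen and L. Huang. Correlated chance sampling for Monte Carlo counterfactual regret minimization. arXiv:2607.27035, 2026.

[9] J. Guo and L. Ye. CFR without unbiasedness: debit-budgeted public feedback. arXiv:2608.14761, 2026.

[10] J. L. Bentley. Multidimensional binary search trees used for associative searching. Communications of the ACM, 1975.

[11] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. Journal of Algorithms, 1980.

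[12] R. Seidel. Backwards analysis of randomized geometric algorithms. In New Trends in Discrete and Computational Geometry, 1993.

[13] M. Lanctot. Monte Carlo Sampling and Regret Minimization for Equilibrium Computation and Decision-Making in Large Extensive Form Games. PhD thesis, University of Alberta, 2013.

[14] J. H. Reif and S. R. Tate. On dynamic algorithms for algebraic problems. Journal of Algorithms, 1997.

[15] G. S. Frandsen, J. P. Hansen and P. B. Miltersen. Lower bounds for dynamic algebraic problems. Information and Computation, 2001.

[16] P. Bürgisser, M. Clausen and M. A. Shokrollahi. Algebraic Complexity Theory. Springer, 1997.

# Appendices

## A MCCFR with truncated baselines

**Cumulative reach.** Each nonempty sequence stores $\sigma(s)$ and an offset $\beta(s)$. A clock gives the common value $X(\varnothing_1)=X(\varnothing_2)$. The offsets and the clock start at zero. Define

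$$X(s)=\sigma(s)X(p(s))+\beta(s),\qquad \Gamma(s)=\begin{pmatrix}\sigma(s)&\beta(s)\\0&1\end{pmatrix}.$$

For $s\preceq s'$, let $\Gamma(s\to s')$ be the product of these matrices after $s$ up to $s'$, with later sequences on the left. Its first row $\gamma(s\to s')$ satisfies

$$\gamma(s\to s')\,(1,0)^\top=x(s\to s'),\qquad \gamma(s\to s')\,(X(s),1)^\top=X(s').\tag{5}$$

**Tables.** The matrix version of (2) is

$$B_U(e)=\sum_{z:\,\operatorname{tr}_U(z)=e}w(z)\,\gamma(e_1\to s_1(z))^\top\,\gamma(e_2\to s_2(z)).$$

Its top left entry is $b_U(e)$. For $s\preceq s'\preceq s''$ we have $\gamma(s\to s'')=\gamma(s'\to s'')\Gamma(s\to s')$. Hence, for closed sets $U\subseteq U'$,

$$B_U(e)=\sum_f\Gamma(e_1\to f_1)^\top B_{U'}(f)\,\Gamma(e_2\to f_2),\tag{6}$$

where $f$ ranges over the traces on $U'$ with $([f_1]_U,[f_2]_U)=e$.

Level $j<L$ has one dictionary *entry* for each trace $e$ on $U_j$. The entry holds $B_{U_j}(e)$ and the number of terminals with that trace. It is also kept in a doubly linked list for each of its two coordinates. Level $L$ is the game description. It has one entry per terminal, with coordinates $(s_1(z),s_2(z))$, matrix $\operatorname{diag}(w(z),0)$ and count 1. Equation (6) also holds as a sum over these entries.

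Each level stores the trees $\Sigma(U_j)$ with child lists. For $j\ge1$, each $s\in\Sigma(U_j)$ also stores a *link*, consisting of $[s]_{U_{j-1}}$ and $\Gamma([s]_{U_{j-1}}\to s)$. The link is $(s,\mathrm{Id})$ if $s\in\Sigma(U_{j-1})$. Otherwise it is computed in constant time from the parent's link. Setup builds the levels from $L-1$ down to 0 using (6).

**Reading values.** The procedure READ computes $x$ and $X$ top-down on $\Sigma(U_0)$. For player 1, it then computes bottom-up

$$v(s)=\sum_{e:\,e_1=s}(1,0)\,B_{U_0}(e)\,(x(e_2),0)^\top+\sum_{s'}\sigma(s')v(s'),$$

$$V(s)=\sum_{e:\,e_1=s}(1,0)\,B_{U_0}(e)\,(X(e_2),1)^\top+\sum_{s'}\sigma(s')V(s'),$$

where $s'$ ranges over the children of $s$ in $\Sigma(U_0)$. For player 2, it exchanges the coordinates and uses $-B_{U_0}(e)^\top$.

**Algorithm 1 (iteration $t$).** The arrays $R$ and $V_{\rm old}$ start at zero. Levels are changed by the procedure in Lemma 1 below.

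1. For $j=L-1,\dots,0$, replace $U_j$ by $U_j\cup Q^t$.
2. Set the clock to $t$ and call READ.
3. For $I\in Q^t$, let $\delta(I,a)=V(I,a)-V_{\rm old}(I,a)$, and add $\delta(I,a)-\sum_{a'}\sigma(I,a')\delta(I,a')$ to $R(I,a)$. Return $v$ and $R$ on $Q^t$.
4. Install the new strategies on $Q^t$. For their sequences, set $\beta(s)=X(s)-\sigma(s)X(p(s))$, using the values of $X$ from line 2.
5. Call READ. On $Q^t$, return $v$ and set $V_{\rm old}=V$.
6. For $j=0,\dots,L-1$, shrink $U_j$ to the set prescribed by the retention rule.

The prescribed sets are closed and nested, so the levels stay closed and nested throughout.

## B Proof of Theorem 1

We first show how to change a level. For $D\subseteq U_{j+1}$, say that an entry of level $j+1$ *meets* $D$ if one of its coordinates lies at or below an action of a member of $D$. Equivalently, its terminals pass through a member of $D$.

**Lemma 1.** *Let $j<L$, and let $U'$ be closed with $U_{j-1}\subseteq U'\subseteq U_{j+1}$, where $U_{-1}=\emptyset$. Given the symmetric difference $D$ of $U_j$ and $U'$, we can replace $U_j$ by $U'$ in $O(1+c)$ time, where $c$ is the number of entries of level $j+1$ that meet $D$.*

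*Proof.* Let $F$ be the set of sequences in $\Sigma(U_{j+1})$ at or below an action of $D$. It is a forest in which every internal node has at least two children. Each leaf of $F$ is a coordinate of the trace of any terminal through it. So $F$ has at most $2c$ leaves, and $|F|\le4c$. We enumerate $F$ by a search with marking, and we find the $c$ entries from its lists.

At level $j+1$, only the links of $F$ change. Therefore only these $c$ entries change their contributions to (6). We subtract their matrices and counts from level $j$ using the old links. We then recompute the links of $F$ top-down and add the contributions using the new links. Entries are created as needed and deleted when their count is zero.

Finally, we insert or delete the sequences of $D$ in the trees of level $j$, computing any new links top-down. The other links of level $j$ are unchanged. So are all other tables, since each depends only on its own set and on $(\sigma,\beta)$. ∎

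The same count of leaves gives $|\Sigma(U)|\le4\tau(U)$ for every closed $U$. Thus level $j<L$ uses $O(\tau(U_j))$ memory, and READ takes time linear in the number of entries of level 0. Level $L$ needs $O(|\Sigma|)$ writable memory for its links.

*Proof of Theorem 1.* Tables and links involve $\Gamma(s)$ only for $s\notin\Sigma(U_0)$. Line 4 changes $\Gamma$ only on $Q^t\subseteq U_0$, and the clock does not affect $\Gamma$. By Lemma 1, all tables and links are therefore always correct.

Advancing the clock by one adds the current $x(s)$ to every $X(s)$, by induction on depth. Line 4 leaves every $X(s)$ unchanged. From line 2 of iteration $t$ onward, we thus have $X(s)=\sum_{k\le t}x^{\sigma^k}(s)$. In particular, $X/t$ is the sequence form of $\bar\sigma^t$.

Consider a sequence $s\in\Sigma(U_0)$ of player 1; player 2 is symmetric. We have $s_1(z)\succeq s$ exactly when $[s_1(z)]_{U_0}\succeq s$. Unrolling READ and using (5) gives $v(s)=v^\sigma(s)$ for the current profile, and

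$$V(s)=\sum_{z:\,s_1(z)\succeq s}w(z)\,x(s\to s_1(z))\,X(s_2(z)).\tag{7}$$

This proves the claim for both counterfactual values.

Now let $I\in Q^t$, and let $t_0$ be the previous iteration that sampled $I$, or 0 if there is none. Samples are closed, so neither $I$ nor any later information set of its player below it was sampled strictly between $t_0$ and $t$. The profiles $\sigma^{t_0+1},\dots,\sigma^t$ therefore agree on all these information sets. For $t_0>0$, the value $V_{\rm old}(I,a)$ is (7) with the same factors $x(s\to s_1(z))$ and with $X$ summed up to $t_0$. This also holds for $t_0=0$, where both are zero. Subtracting,

$$\delta(I,a)=\sum_{k=t_0+1}^t v^{\sigma^k}(I,a).$$

Since $\sigma^k(I,\cdot)$ is constant over this range, line 3 adds exactly $\sum_{k=t_0+1}^t r^{\sigma^k}(I,a)$. Induction over the visits to $I$ gives $R(I,a)=R^t(I,a)$. ∎

*Proof of Corollary 1.* Fix $I$ and one of its pieces, of length $\ell$. Let $R$ be the cumulative regret vector before the piece and $\rho$ the total regret during it. The strategy at $I$ is constant on the piece, so it is orthogonal to $\rho$. It is also proportional to $[R]_+$ unless $[R]_+=0$. Hence

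$$\|[R+\rho]_+\|_2^2\le\|[R]_++\rho\|_2^2=\|[R]_+\|_2^2+\|\rho\|_2^2.$$

Instantaneous regrets have magnitude at most $\Delta$, so $\|\rho\|_2^2\le|A(I)|\Delta^2\ell^2$. Summing over pieces and applying (1) gives the first bound.

The sum $\sum_k\ell_k(I)^2$ counts ordered pairs of iterations in the same piece. Two iterations at distance $g$ are in the same piece with probability at most $(1-q(I))^g$. The expected sum is thus at most $2T/q(I)$, and Jensen's inequality gives the second bound. ∎

## C Proof of Theorem 2

If $m>\sqrt M$, we take $L=0$. An iteration then takes $O(N)\le O(mN/\sqrt M)$ time and $O(|\Sigma|)$ writable memory. So assume $m\le\sqrt M$, which gives $\sqrt M/2<m2^J\le\sqrt M$.

Let $G_j=\{I:|Z(I)|>N/2^j\}$. These sets are nested, they are closed by perfect recall, and $G_0$ is empty. If a family $\mathcal J$ of information sets has $Z(I)\subseteq Y$ for all its members, then counting by terminals gives

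$$\sum_{I\in\mathcal J}|A(I)|\,|Z(I)|\le m|Y|.\tag{8}$$

Taking $Y=Z$ shows that $G_j$ has at most $m2^j$ actions. A sample $Q$ has at most $m$ actions, so $|\Sigma(G_j\cup Q)|\le3m2^j$. Level $j\le J$ therefore has $O(m^24^j)$ entries. These sizes sum to $O(M)$, which proves the memory bound. One pass over the sequence trees and their records computes all $|Z(I)|$, so setup takes $O(N+M)=O(N)$ time.

Lines 1 and 6 both change level $j$ by $D=Q\setminus G_j$. The members of $D$ that belong to player $i$, if there are any, form a chain. Its first member $I_i$ satisfies $|Z(I_i)|\le N/2^j$. For $j=J$, it follows that at most $2N/2^J$ terminals meet $D$.

For $j<J$, apply (8) with $Y=Z(I_i)$. It shows that player $i$'s members of $G_{j+1}$ at or below $I_i$ have at most $2m$ actions in total. Counting both players and the actions of $Q$, the set $F$ of Lemma 1 has $|F|\le5m$. Each sequence is a coordinate of at most $3m2^{j+1}$ entries, so at most $30m^22^j$ entries meet $D$.

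Finding $D$ takes $O(m)$ time per level, and READ takes $O(m^2)$ time. The total is

$$O\big(m^22^J+N/2^J\big)=O\big(m\sqrt M+mN/\sqrt M\big)=O\big(mN/\sqrt M\big).\qquad∎$$

## D Proof of Theorem 3

There are $O(\log N)$ levels, each with at most $N$ entries. This gives the memory bound.

**Part (a).** Let $G_j$ be the union of the first $2^j$ pilot samples, and let $Q$ be the current sample. Fix $j\le J$, and consider the $n=2^j+1$ samples consisting of $Q$ and those pilots. Permuting them preserves the joint distribution of all samples. It also preserves the set $U_{j+1}$ after line 1, and hence the coordinates of its entries.

Fix one such entry $e$ and a player $i$. Each of the $n$ samples contains an initial segment of the chain of information sets leading to $e_i$. This chain intersects $Q\setminus G_j$ only if the segment of $Q$ is strictly the longest. At most one of the $n$ samples has that property. Averaging over permutations and adding the two players, the expected number of entries that meet $Q\setminus G_j$ is at most $2/n$ times the expected size of level $j+1$.

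For $j<J$, that expected size is at most $(2^{j+1}+1)\Lambda$, so the expected number is at most $4\Lambda$. For $j=J$, it is at most $2N/n\le2$. Line 6 processes the same entries as line 1. Finally, $\Lambda\ge1$, $\mathbb E|Q|\le4\Lambda$ and $\mathbb E\,\tau(G_0\cup Q)\le2\Lambda$. So each level, and each call of READ, takes $O(\Lambda)$ expected time.

**Part (b).** Divide $\{1,\dots,T\}$ into consecutive *$j$-blocks* of length $2^j$, the last of which may be shorter. Let $j<J$, and let $W$ be a $j$-block inside the $(j+1)$-block $W'$. Throughout $W$ we have $U_{j+1}\subseteq Q^{W'}$. The terminals of an entry of level $j+1$ therefore form a union of trace classes of $Q^{W'}$. Whenever Lemma 1 processes this entry to change level $j$, charge one of those classes.

A class is charged at most once per call, and only if its terminals pass through that call's set $D$. The sets $D$ inserted during $W$ are disjoint, and a terminal passes through at most $d$ information sets. So each class is charged at most $d$ times for insertions and once when the level is emptied. Each $W'$ contains at most two $j$-blocks. The total charge for level $j$ is thus at most

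$$2(d+1)\sum_{W'}\tau(Q^{W'})\le2(d+1)\Phi.$$

For $j=J$, the same argument applied to single terminals gives at most $(d+1)N\lceil T/2^J\rceil\le(d+1)(N+T)$.

During READ we have $U_0=Q^t$, and $|Q^t|\le4\tau(Q^t)$. All other work in the iterations therefore takes $O(L\sum_t\tau(Q^t))=O(\Phi\log N)$ time. Setup takes $O(N)$ time because the levels start empty. Summing and using $T\le\Phi$ completes the proof. ∎

## E Proof of Theorem 4

Fix an interval $W$ of iterations, and let $\sigma$ be the profile at its start. We use the following notation:

- $K$ is the field generated over $\mathbb Q$ by the chance probabilities and $\sigma$.
- $\xi$ lists the free coordinates of all strategies supplied during $W$. We drop one action from each distribution to obtain free coordinates.
- $C$ is the set of numbers that were stored before $W$, including in the game description, and that are used by steps during $W$.

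If $W$ takes $k$ steps, then $|C|\le2k$.

A random vector with a conditional density is almost surely algebraically independent over any countable field determined by the past. This is because there are countably many nonzero polynomials over that field, and each vanishes on a null set. We apply this fact to the payoffs and then to each batch of new strategies. Almost surely, the payoffs and all supplied free coordinates are jointly algebraically independent over the field generated by the chance probabilities and $\sigma^1$. In particular, the payoffs are algebraically independent over $K$. Likewise, $\xi$ is algebraically independent over the field $E$ generated by $K$, the payoffs and all numbers stored before $W$. We assume these events for all intervals.

**Lemma 2.** *Suppose that $f\in E[\xi]$ is a rational function, over $K(\xi)$, of numbers output during $W$. Then every coefficient of $f$ lies in $K(C)$.*

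*Proof.* Every number produced during $W$ lies in $K(C)(\xi)$. So $fg=h$ for some $g,h\in K(C)[\xi]$ with $g\ne0$. By the independence of $\xi$, this is an identity of polynomials over $E$. Choose a $K(C)$-linear projection from $E$ onto $K(C)$, and apply it to all coefficients. This gives $\bar fg=h$ with $\bar f\in K(C)[\xi]$. Hence $f=\bar f$. ∎

Next, we show that regrets determine the change in expected payoff. The following identity is the standard decomposition behind (1).

**Lemma 3.** *If $\sigma'$ differs from $\sigma$ only in the strategy of player $i$, then that player's expected payoff changes by*

$$\sum_I x^{\sigma'}(p(I))\sum_a\sigma'(I,a)\,r^\sigma(I,a),$$

*where the sum may be restricted to the information sets at which the profiles differ.*

*Proof.* Take $i=1$. Put $g(s)=\sum_{z:\,s_1(z)=s}w(z)x^\sigma(s_2(z))$ and $v^\sigma(I)=\sum_a\sigma(I,a)v^\sigma(I,a)$. Then $g(s)=v^\sigma(s)-\sum_{I:\,p(I)=s}v^\sigma(I)$. Therefore

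$$u(\sigma')=\sum_sx^{\sigma'}(s)g(s)=v^\sigma(\varnothing_1)+\sum_Ix^{\sigma'}(p(I))\Big(\sum_a\sigma'(I,a)v^\sigma(I,a)-v^\sigma(I)\Big).$$

Here $v^\sigma(\varnothing_1)=u(\sigma)$, and the bracket vanishes where the profiles agree. ∎

The last lemma accounts for the constraint that probabilities sum to one.

**Lemma 4.** *For closed $U$, regard the products $x(e_1)x(e_2)$, over all traces $e$ on $U$, as polynomials in the free coordinates of the strategy on $U$. Their span has dimension at least $\tau(U)/4$.*

*Proof.* Discard one action at each $I\in U$, and use the other probabilities as coordinates. The dimension does not depend on this choice, since different choices are related by invertible rational affine maps. Call a sequence *kept* if it is empty or its last action is not discarded.

The polynomials $x(s)$ for one player's kept sequences are linearly independent. Indeed, a nontrivial relation must involve a nonempty sequence. Let $s=(I,a)$ be a deepest one with nonzero coefficient $\lambda_s$. No other term of the relation involves $\sigma(I,a)$. Differentiating in this variable gives $\lambda_sx(p(I))=0$, which is a contradiction.

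The two players have disjoint variables, so products of their kept polynomials are also linearly independent. If the discarded actions are chosen independently and uniformly, both coordinates of a given trace are kept with probability at least $1/4$. Some choice therefore keeps at least $\tau(U)/4$ traces. ∎

*Proof of Theorem 4.* If iteration $t$ updates one player, Lemma 3 expresses $u(\sigma^{t+1})-u(\sigma^t)$ in terms of the strategies and that iteration's outputs. If it updates both, compare the profile $(\sigma_1^{t+1},\sigma_2^t)$ with $\sigma^t$ using $r^{\sigma^t}$, and with $\sigma^{t+1}$ using $r^{\sigma^{t+1}}$. This gives the same conclusion.

Let $\sigma'$ be the profile at the end of $W$, and let $U=Q^W$. Summing over $t\in W$, we see that $u(\sigma')-u(\sigma)$ is a linear combination of outputs over $K(\xi)$. The strategy outside $U$ does not change during $W$, so (3) gives

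$$u(\sigma')-u(\sigma)=\sum_eb_U(e)\,x^{\sigma'}(e_1)\,x^{\sigma'}(e_2)-u(\sigma),$$

where $b_U$ is computed under $\sigma$. This is a polynomial in $E[\xi]$, whose variables are the last coordinates supplied at each member of $U$. By Lemma 2, its coefficients lie in $K(C)$.

By (2), the numbers $b_U(e)$ are linear forms in the payoffs over $K$, with disjoint supports. They are nonzero because all probabilities are positive. They are therefore algebraically independent over $K$. By Lemma 4, the nonconstant coefficients of our polynomial are their image under a rational matrix of rank at least $\tau(U)/4-1$. Comparing transcendence degrees over $K$,

$$2k\ge|C|\ge\tau(U)/4-1.$$

There is at least one output, so $k\ge1$. Adding the two inequalities gives $k\ge\tau(Q^W)/12$. Summing over a maximizing partition proves the first claim.

For the second claim, use intervals of a fixed length $n$. The lower limit of the expected cost per iteration is at least $\mathbb E\,\tau(Q^1\cup\dots\cup Q^n)/(12n)$. Taking the supremum over $n$ gives $\Lambda/12$. ∎

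## F Proof of Theorem 5

Chance deals independent uniform types $i,j\in\{1,\dots,n\}$ to players 1 and 2. Each player sees only their own type and chooses an action in $\{0,\dots,k-1\}$. Chance then picks one of $\ell$ equally likely outcomes; this move is omitted if $\ell=1$. Thus $m=2k$, $N=n^2k^2\ell$ and $|\Sigma|=2nk+2$. Call the $\ell$ terminals with given types and actions a *cell*, and let $c(ia,ja')$ be the sum of $w$ over that cell.

Consider an interval of $2n$ iterations, with the notation of Appendix E. Let $P$ be the set of types of player 1 sampled in its first half. Let $P'$ be the set of types of player 2 sampled in its second half. These sets are independent, and each has expected size $n(1-(1-1/n)^n)\ge n/2$.

When $j\in P'$ is sampled in the second half, the outputs determine

$$r(j,0)-r(j,a')=\sum_{i,a}\sigma^t(i,a)\big(c(ia,ja')-c(ia,j0)\big).$$

For $i\in P$, the distribution $\sigma^t(i,\cdot)$ was supplied during the interval. Use its nonzero actions as free coordinates. By Lemma 2, $K(C)$ contains

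$$c(ia,ja')-c(ia,j0)-c(i0,ja')+c(i0,j0)\qquad(i\in P,\ j\in P',\ a,a'\ne0).\tag{9}$$

There are $Y=|P||P'|(k-1)^2$ such forms, and $\mathbb EY\ge n^2k^2/16$. Each has its own cell $(ia,ja')$, which occurs in no other form.

**Part (a).** Take $\ell=1$. The forms (9) are algebraically independent over $K$, so $|C|\ge Y$. The interval takes at least $N/32$ steps in expectation. This is $\Omega(N/n)=\Omega(m\sqrt N)$ per iteration.

**Part (b).** Take $n=\lceil\sqrt{32M}/k\rceil$. Then $n^2k^2\ge32M$ and $nk=\Theta(\sqrt M)$. Let $K'$ be generated over $K$ by the payoffs that steps of the interval read from the game description. The field $K'(C)$ has transcendence degree at most $M$ over $K'$.

Consider the forms (9) whose own cell is not read in full. Each contains an unread payoff that appears in no other form, so they are algebraically independent over $K'$. There can be at most $M$ of them. The algorithm therefore reads at least $\ell(Y-M)$ payoffs, which is at least $N/32$ in expectation. A step reads at most two, so the cost is $\Omega(N/n)=\Omega(mN/\sqrt M)$ per iteration. ∎

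## G Proof of Theorem 6

**Part (a).** We add the game tree as a third sequence tree. Each nonterminal history $h$ acts as an information set whose sequences are the histories $ha$. The weight of $ha$ is its chance probability if chance acts at $h$, and 1 otherwise. Define $x(\cdot\to\cdot)$ on this tree using these weights, and set $s_3(z)=z$. Traces are now triples, and the tables hold the scalars

$$b_U(e)=\sum_{z:\,\operatorname{tr}_U(z)=e}u(z)\prod_{i=1}^3x(e_i\to s_i(z)).$$

Equation (6) becomes $b_U(e)=\sum_fb_{U'}(f)\prod_ix(e_i\to f_i)$. The proof of Lemma 1 applies with scalar links and $|F|\le6c$. We let $Q$ contain all information sets on $z^t$ and all nonterminal prefixes of $z^t$. As before, changing the strategy on $Q\subseteq U_0$ leaves every table correct.

Put $\mu=2\bar m$, so that (8) holds with $\mu$ in place of $m$. If $\mu>N^{1/3}$, a full tree walk meets the time bound. Otherwise, use the size rule with $J=\lfloor\log_2(N^{1/3}/\mu)\rfloor$ and repeat the counts of Appendix C.

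Level $j\le J$ has $O(\mu2^j)$ sequences and $O(\mu^38^j)$ entries, so setup and memory are $O(N)$. For $j<J$ we have $|F|\le7\mu$, and each sequence of level $j+1$ is a coordinate of $O(\mu^24^j)$ entries. For $j=J$, at most $3N/2^J$ terminals meet $D$. Changing all levels therefore takes time

$$O\big(\mu^34^J+N/2^J\big)=O\big(\mu N^{2/3}\big).$$

It remains to read the history values when $U_0=Q$. Let $g$ be a leaf of the third tree of $\Sigma(Q)$. The terminals whose traces have third coordinate $g$ are exactly those below $g$. Also, $s_1(g),s_2(g)\in\Sigma(Q)$, so these traces satisfy $e_i\succeq s_i(g)$ for $i=1,2$. Hence

$$u(g\mid\sigma)=\sum_{e:\,e_3=g}b_Q(e)\,x(s_1(g)\to e_1)\,x(s_2(g)\to e_2).$$

All path products within $\Sigma(Q)$ can be tabulated in $O(\mu^2)$ time, and these sums take $O(\mu^3)\le O(\mu N^{2/3})$ time in total. A backward pass along $z^t$ gives the remaining values. With this baseline, every correction term in (4) vanishes, by induction upward from $z^t$. Thus $\hat u_b(h)=u(h\mid\sigma^t)$.

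**Part (b).** Let $n\ge2$ be a power of two. Chance draws $g,i,j\in\{1,\dots,n\}$, in this order, by fair coin flips. Player 1 sees only $i$, player 2 sees only $j$, and each chooses an action in $\{0,1\}$. Then $N=4n^3$, $m=4$ and $\bar m=O(\log N)$. The history at which $g$ has just been drawn has value

$$u(g\mid\sigma)=n^{-2}\sum_{i,j,a,a'}\sigma(i,a)\,\sigma(j,a')\,u(g,i,j,a,a').$$

The coefficient of $\sigma(i,1)\sigma(j,1)$ is a nonzero linear form in the four payoffs belonging to $(g,i,j)$.

Take an interval of $2n$ iterations. By Lemma 2, this coefficient lies in $K(C)$ whenever the types $i$ and $j$ are each sampled in the first half and $g$ is sampled in the second half. The three sets of sampled indices are independent, so the expected number of such triples is at least $n^3/8$. Their coefficients involve disjoint sets of payoffs and are therefore algebraically independent over $K$. The interval takes at least $n^3/16$ steps in expectation, which is $\Omega(n^2)=\Omega(N^{2/3})$ per iteration. ∎
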